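\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Complexity of $L_2$-$L_p$ Minimization on Fixed Designs:\\ Prescribing the Hard Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Ge, Wang and Ye proved that minimizing $\|Ax-b\|_2^2+\lambda\|x\|_p^p$ is strongly NP-hard for every $p\in[0,1)$. We show that this uniformity in $p$ disappears once the design matrix is fixed. For every recursively enumerable set $S$ of rational numbers in $[0,1)$, we construct a sequence of matrices whose Gram matrices tend to the identity. On this sequence the problem is strongly NP-hard for each $p\in S$. For each rational $p\in[0,1)\setminus S$ it can be solved, for all rational $b$ and $\lambda>0$, in time polynomial in the input length and the number of accuracy bits. Thus $p=1/2$ can be the only hard rational exponent in $[0,1)$, or the only easy one. We also construct matrices with unit columns on which the $L_0$ problem is exactly solvable in polynomial time, while its $L_p$ relaxation is strongly NP-hard for every rational $p\in(0,1)$.
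\end{abstract}

\noindent{\bf Keywords:} nonconvex optimization, bridge estimator, subset selection, strong NP-hardness, submodularity.

\section{Introduction}

The subject of this paper is the $L_2$-$L_p$ problem
\begin{equation}\label{pp}
\mbox{Minimize}_x\quad f_p(x):=\|Ax-b\|_2^2+\lambda\|x\|_p^p ,
\end{equation}
with design matrix $A$, response $b$, and parameters $\lambda>0$ and $0\le p<1$. Here $\|x\|_p^p=\sum_i|x_i|^p$, with $0^0=0$. The case $p=0$ is penalized subset selection. For $0<p<1$ the minimizers are the bridge estimators, which are usually viewed as a compromise between subset selection and the convex Lasso.

When $A$ is unrestricted, the choice of $p$ does not affect hardness. Following work on constrained versions \cite{Nat,GJY} and on other penalties \cite{HC}, Chen, Ge, Wang and Ye \cite{CGWY} proved that (\ref{pp}) is strongly NP-hard for all $p\in[0,1)$. They concluded that passing from $L_0$ to $L_p$ brings no real saving in the worst case. Their theorem was later extended to general concave penalties and to polynomially large additive errors \cite{CGWWYY}.

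In applications the design is often fixed and only the response varies. Several classes of designs are known on which the $L_0$ problem is solvable in polynomial time. They include designs for which $A^TA$ has nonpositive off-diagonal entries \cite{AG,HGP}, designs for which $A^TA$ has the sparsity pattern of a tree \cite{BFGK}, and certain block designs \cite{DDW}. It is natural to ask whether the conclusion of \cite{CGWY} holds design by design: are the designs that are hard for one exponent also hard for the others?

There are reasons to expect at least a monotone relation. For $\lambda=1/2$ the reduction in \cite{CGWY} uses the same matrix for every $p$. Moreover, the ability of a fixed matrix to recover all $k$-sparse vectors by $L_p$ minimization is monotone in $p$ \cite{GN}.

We show that no such relation holds for complexity, unless P$=$NP. Every recursively enumerable set of rational exponents in $[0,1)$ is the set of strongly NP-hard rational exponents of some explicit family of nearly orthonormal designs. At every other rational exponent in $[0,1)$, the problem on that family can be solved to high accuracy in polynomial time for every response. For designs whose columns have exactly unit norm, we realize the hard sets $(r,1)$ and $[r,1)$ for each rational $r\in[0,1)$. On these designs the problem becomes hard as the penalty moves \emph{towards} the convex one. Finally, if only finitely many exponents are prescribed, a class of sparse designs separates polynomial solvability from constant-factor inapproximability. We know of no earlier family that is strongly NP-hard at one exponent in $[0,1)$ and polynomially solvable, for all responses, at another.

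Our algorithm minimizes a submodular function of the support. The idea of obtaining such a function by minimizing out continuous variables goes back to Topkis \cite{Top} and was applied to the $L_0$ problem in \cite{AG,HGP}; see also \cite{Bach}. In those applications submodularity comes from the signs of $A^TA$, which do not involve $p$. In our designs it comes from the response of the scalar thresholding rule, which does.

Section 2 states the theorems and builds the designs from a two-variable gadget called a link. Section 3 gives a condition on the link under which (\ref{pp}) is polynomially solvable, and Section 4 gives a condition under which it is strongly NP-hard. Section 5 constructs links that meet one condition or the other according to the value of $p$.

Throughout, exponents are rational numbers in $[0,1)$, and $\|\cdot\|$ is the Euclidean or spectral norm.

\section{Choosing the design matrix}

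A \emph{design family} is a sequence $(A_n)_{n\ge2}$ of rational matrices, computable in time polynomial in $n$, whose numerators and denominators are bounded by a polynomial in $n$. For such a family we use the following terms.
\begin{itemize}
\item The exponent $p$ is \emph{easy} if some algorithm, given $n$, $L$, and rational $b$ and $\lambda>0$, finds a rational $x$ with $f_p(x)\le\min f_p+2^{-L}$ in time polynomial in $n$, $L$ and the bit length of $(b,\lambda)$.
\item The exponent $p$ is \emph{hard} if, for each fixed rational $\lambda>0$, it is NP-hard to compute $\min f_p$ within additive error $n^{-17}$. Here $n$ is given in unary, and the numerators and denominators of $b$ are polynomially bounded in $n$.
\end{itemize}
At a hard exponent (\ref{pp}) is strongly NP-hard, and no exponent is both easy and hard unless P$=$NP. If $p=0$ is easy, an exact minimizer can be found in polynomial time. Indeed, the penalized least squares values of the supports are rationals of polynomial bit length, so for a polynomially large $L$ the support of the output is optimal.

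\begin{theorem}\label{main}
Let $S$ be a recursively enumerable set of rational numbers in $[0,1)$. There is a design family with $\|A_n^TA_n-I\|\le2/n$ for which every $p\in S$ is hard and every rational $p\in[0,1)\setminus S$ is easy.
\end{theorem}

\begin{theorem}\label{unit}
Let $r\in[0,1)$ be rational, and let $S$ be the set of rationals in $(r,1)$ or the set of rationals in $[r,1)$. Then the family in Theorem \ref{main} can be chosen with all columns of norm exactly one.
\end{theorem}

\begin{theorem}\label{apx}
Let $S\neq\emptyset$ and $S'$ be disjoint finite sets of rationals in $[0,1)$. To each graph $H$ of maximum degree at most three one can assign, in polynomial time, a matrix $A_H$ with entries from a fixed finite set and boundedly many nonzeros in each row and column, so that the following hold on the class $\{A_H\}$.
\begin{description}
\item{(1)} For $p\in S'$, problem (\ref{pp}) is solvable within $2^{-L}$ in time polynomial in $L$ and the input length.
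\item{(2)} For $p\in S$ and fixed rational $\lambda>0$, it is NP-hard to approximate $\min f_p$ within some constant factor greater than one.
\end{description}
\end{theorem}

The proofs are completed in Section 5. We begin by normalizing the problem. Put
\[
\phi(t)=\frac{|t|^p}{2(1-p)},\qquad F_{Q,c}(x)=\frac12x^TQx-c^Tx+\sum_i\phi(x_i).
\]
With $s=(\lambda(1-p))^{1/(2-p)}$ we have
\begin{equation}\label{scale}
f_p(sx)=2s^2F_{Q,c}(x)+\|b\|^2,\qquad Q=A^TA,\quad c=A^Tb/s .
\end{equation}
If $Q$ is invertible, every $c$ arises in this way, from $b=sAQ^{-1}c$.

The next lemma is the known scalar thresholding rule; see \cite{MS}, and \cite{CXY} for related lower bounds on nonzero entries. For $d\ge1$ define
\[
\psi_{d,z}(t)=\frac d2t^2-zt+\phi(t),\qquad \rho_p(d)=d^{-1/(2-p)},\qquad \tau(d)=\frac{2-p}{2(1-p)}\,d\,\rho_p(d).
\]

\begin{lemma}\label{scalar}
Write $\rho=\rho_p(d)$ and $\tau=\tau(d)$. Zero minimizes $\psi_{d,z}$ if and only if $|z|\le\tau$. A nonzero minimizer exists if and only if $|z|\ge\tau$, and it is the unique $t$ with $|t|\ge\rho$ and $dt+\phi'(t)=z$. Moreover, $d\rho+\phi'(\rho)=\tau$, and
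\begin{equation}\label{curv}
1/3\le d+\phi''(t)\le d\qquad\mbox{for }|t|\ge0.9\rho .
\end{equation}
\end{lemma}
\begin{proof}
By symmetry take $z\ge0$, so that minimizers are nonnegative. On $t>0$ the function $dt/2+\phi(t)/t$ has its minimum $\tau$ at $t=\rho$. This gives both equivalences. A positive minimizer satisfies $z=dt+\phi'(t)$, and then $0\ge\psi_{d,z}(t)=(t^p-dt^2)/2$ gives $t\ge\rho$. The identity for $\tau$ follows by substitution. Finally, $d+\phi''(t)=d\,(1-\frac p2(|t|/\rho)^{p-2})$, which gives (\ref{curv}) and uniqueness.
\end{proof}

Thus a coordinate enters the model with a jump of size $\rho_p(d)$. The following example shows how a design can detect $p$ from these jumps.

\medskip
\noindent{\bf Example 2.1} Let $u$ and $v$ be the coefficients of orthogonal columns with squared norms $64$ and $1$, both at their thresholds. Suppose that $u$ leaves the model and $v$ enters it, and observe the two forms $u+v/17$ and $u+v/15$. For $p=0$ the pair moves from $(1/8,0)$ to $(0,1)$, and both forms decrease. For $p=1/2$ it moves from $(1/16,0)$ to $(0,1)$, so the first form decreases and the second increases. We shall couple the two forms to two other variables. Forms that move together encourage those variables to agree, and forms that move in opposite directions encourage them to disagree.

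\medskip
From now on $n\ge2$ is an integer parameter, and
\[
\gamma=n^{-4},\qquad \eps=n^{-10}.
\]
A \emph{link} is a rational triple $\Lambda=(d,a_1,a_2)$ with $1\le d\le1+1/n$ and $0<a_1,a_2\le2$, whose denominators are polynomially bounded in $n$. For $y=(u,v)$ and $c\in\R^2$ put
\[
\ell_1(y)=u+a_1v,\qquad \ell_2(y)=u+a_2v,\qquad
G_c(y)=\frac{du^2+v^2}{2}+\gamma uv-c^Ty+\phi(u)+\phi(v).
\]
Let $H$ be a graph on $\{1,\dots,\nu\}$ with maximum degree less than $n$. Introduce a variable $t_i$ for each vertex and a pair $y_e=(u_e,v_e)$ for each edge. Edges are written $e=ij$ with $i<j$. Define the symmetric matrix $Q=Q(H,\Lambda)$ by the identity
\begin{equation}\label{design}
F_{Q,c}(x)=\sum_i\psi_{1,c_i}(t_i)+\sum_{e=ij}\Big(G_{c_e}(y_e)-\eps t_i\ell_1(y_e)-\eps t_j\ell_2(y_e)\Big).
\end{equation}
The matrix $Q$ does not depend on $p$ or $c$. Its diagonal entries are $1$ or $d$, and in each row the off-diagonal entries have absolute sum at most $2\gamma$. Hence $\|Q-I\|\le2/n$.

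To obtain a design, use diagonal dominance to write $Q$ as a nonnegative rational combination of matrices $ww^T$, where $w$ is a coordinate vector or a sum or difference of two coordinate vectors. A coefficient $m/m'$ equals $mm'/m'^2$, so it is a sum of four rational squares. These can be found by exhaustive search, because $mm'$ is polynomially bounded. Each term therefore supplies four rows of a rational matrix $A(H,\Lambda)$ with Gram matrix $Q$. Its numerators and denominators are polynomially bounded in $n$, and its columns have unit norm if $d=1$.

\medskip
In the analysis $p$ is fixed, constants in $O(\cdot)$ depend only on $p$, and $n$ exceeds a constant depending only on $p$. Set
\[
T=\frac{2-p}{1-p},\qquad \omega=5T\gamma .
\]
For $d\in[1,2]$ we have $\tau(d)\le T$, and $|\phi'(t)|\le T$ whenever $|t|\ge0.9\rho_p(d)$.

We next confine each coordinate of a minimizer to at most two small pieces. Let $Q$ be any symmetric matrix with diagonal entries $d_i\in[1,2]$ and off-diagonal absolute row sums at most $2\gamma$. Write $\rho_i=\rho_p(d_i)$ and $\tau_i=\tau(d_i)$. Given $c$, put
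\[
x^0=Q^{-1}c,\qquad \bar c_i=d_ix^0_i,\qquad {\cal C}=\{x:\|x-x^0\|_\infty\le2T\}.
\]
Coordinate $i$ has the \emph{piece} $\{0\}$ if $|\bar c_i|\le\tau_i+\omega$. If $|\bar c_i|\ge\tau_i-\omega$, it has the piece
\[
I_i=\{t:\ t\bar c_i>0,\ |t|\ge0.9\rho_i,\ |d_it+\phi'(t)-\bar c_i|\le2\omega\}.
\]
A \emph{box} is a product of pieces, one for each coordinate. Its \emph{free} coordinates are those with piece $I_i$.

\begin{lemma}\label{boxes}
Let $\|h\|_\infty\le\gamma$ and $F=F_{Q,c+h}$, with the pieces defined from $c$.
\begin{description}
\item{(1)} Each $I_i$ is an interval of length $O(\gamma)$ on which $|t|\ge\rho_i-O(\gamma)$. If coordinate $i$ has two pieces, then $|t|=\rho_i+O(\gamma)$ on $I_i$. Every box lies in $\cal C$.
\item{(2)} Every global minimizer of $F$ lies in a box.
\item{(3)} If $x\in\cal C$ and $x_i$ is the right (left) endpoint of $I_i$, then $\partial_iF(x)$ is positive (negative).
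\item{(4)} On a box, the Hessian of $F$ in the free coordinates has eigenvalues in $[1/4,3]$.
\end{description}
\end{lemma}
\begin{proof}
The map $t\mapsto d_it+\phi'(t)$ has slope at least $1/3$ on $[0.9\rho_i,\infty)$ and sends $\rho_i$ to $\tau_i$. This proves the statements about $I_i$. It also shows that $d_it+\phi'(t)-\bar c_i$ equals $2\omega$ at the right endpoint and $-2\omega$ at the left. Every point of a piece is within $T+2\omega\le2T$ of $x_i^0$, so (1) holds.

As a function of $x_i$ alone, $F$ equals $\psi_{d_i,z_i}$ plus a constant, where
\[
z_i=\bar c_i+h_i-\sum_{j\ne i}Q_{ij}(x_j-x_j^0).
\]
For $x\in\cal C$ we have $|z_i-\bar c_i|\le\gamma+4T\gamma\le\omega$, which gives (3). At a global minimizer, Lemma \ref{scalar} gives $|d_ix_i-z_i|\le T$. Hence $\|x-x^0\|_\infty\le T+\gamma+2\gamma\|x-x^0\|_\infty$, so $x\in\cal C$. Now $|z_i-\bar c_i|\le\omega$, and Lemma \ref{scalar} gives (2). Part (4) follows from (\ref{curv}) and diagonal dominance.
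\end{proof}

\section{Ordered links give a polynomial-time algorithm}

Apply Lemma \ref{boxes} to $Q(H,\Lambda)$ and an arbitrary $c$. A \emph{state} of the edge $e=ij$ is the product of a piece of $u_e$ and a piece of $v_e$, so there are at most four states. For a state $k$ define
\begin{equation}\label{W}
W_e(k,t_i,t_j)=\min_{y\in k}\ \Big(G_{c_e}(y)-\eps t_i\ell_1(y)-\eps t_j\ell_2(y)\Big)
\end{equation}
on the square $|t_i-x_i^0|\le2T$, $|t_j-x_j^0|\le2T$. By Lemma \ref{boxes}(3) and (4), the minimizer $y^k=y^k(t_i,t_j)$ is unique, is stationary in its free coordinates, and depends smoothly on $(t_i,t_j)$.

We call $\Lambda$ \emph{ordered at $p$} if, for all $H$, $c$ and $e$, the states of $e$ can be numbered $0,1,\dots$ in polynomial time so that both $\ell_1(y^k)$ and $\ell_2(y^k)$ increase with $k$ at every point of the square.

\begin{theorem}\label{easy}
If $\Lambda$ is ordered at $p$, then problem (\ref{pp}) with $A=A(H,\Lambda)$ can be solved within $2^{-L}$ in time polynomial in $n$, $\nu$, $L$ and the bit length of $(b,\lambda)$.
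\end{theorem}

Recall that a function $\Phi$ on a product of chains is submodular if $\Phi(k\vee k')+\Phi(k\wedge k')\le\Phi(k)+\Phi(k')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We use two standard facts. Submodularity on such a product is equivalent to submodularity in each pair of coordinates with the others fixed \cite{Top}. A rational submodular function on a product of finite chains can be minimized with a number of evaluations and operations polynomial in the total length of the chains. The latter is a case of minimization over a ring family \cite{Sch}.

\begin{proof}[Proof of Theorem \ref{easy}]
Take $c$ from (\ref{scale}). Differentiating (\ref{W}) gives
\[
\frac{\partial W_e}{\partial t_i}=-\eps\ell_1(y^k),\qquad
\frac{\partial W_e}{\partial t_j}=-\eps\ell_2(y^k),\qquad
\frac{\partial^2W_e}{\partial t_i\partial t_j}=-\eps^2(1,a_1)M(1,a_2)^T,
\]
where $M$ is the inverse Hessian in the free coordinates of the state, padded with zeros. The first two derivatives decrease with $k$, since the link is ordered.

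The third derivative is nonpositive. This is clear if at most one coordinate is free. If both are free, let $m_u,m_v\ge1/3$ be the diagonal entries of the Hessian. Then
\[
(1,a_1)M(1,a_2)^T=\frac{m_v+a_1a_2m_u-\gamma(a_1+a_2)}{m_um_v-\gamma^2}>0 .
\]
Thus $W_e$ is submodular in its three arguments, and so
\begin{equation}\label{sum}
\sum_i\psi_{1,c_i}(t_i)+\sum_{e=ij}W_e(k_e,t_i,t_j)
\end{equation}
is submodular in all the $t_i$ and $k_e$ together.

Number the pieces of each $t_i$ from left to right, starting at $0$. A box is then described by a vector $k$ of vertex and edge labels, in a product of chains with at most four elements each. Let $\Phi(k)$ be the minimum of $F_{Q,c}$ on this box. By Lemma \ref{boxes}(2), $\min\Phi=\min F_{Q,c}$. If $t$ and $t'$ are optimal vertex values for $k$ and $k'$, then $t\vee t'$ is feasible for $k\vee k'$ and $t\wedge t'$ is feasible for $k\wedge k'$. Hence $\Phi$ inherits submodularity from (\ref{sum}).

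It remains to deal with precision. Deciding which pieces exist requires only comparisons of algebraic numbers of bounded degree. By Lemma \ref{boxes}(4), minimization over a box is a smooth, well-conditioned convex problem. So for rational $\delta>0$ a deterministic routine computes a rational $\hat\Phi(k)$ within $\delta/2$ of $\Phi(k)$, in time polynomial in the input length and $\log(1/\delta)$.

Let $|k|$ be the sum of the labels, and put $\tilde\Phi(k)=\hat\Phi(k)-\delta|k|^2$. For comparable $k,k'$ the submodular inequality is an identity. For incomparable $k,k'$,
\[
|k\vee k'|^2+|k\wedge k'|^2-|k|^2-|k'|^2=2\,(|k|-|k\wedge k'|)\,(|k'|-|k\wedge k'|)\ge2,
\]
which absorbs the four rounding errors. Therefore $\tilde\Phi$ is exactly submodular and can be minimized in polynomial time. If there are $N$ labels, its minimizer is optimal for $\Phi$ within $(1+9N^2)\delta$.

We solve the convex problem on that box, rescale by (\ref{scale}), and round the nonzero coordinates. Polynomially many bits in $\delta$ and in the rounding give accuracy $2^{-L}$.
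\end{proof}

\section{Twisted links give strong NP-hardness}

We call $\Lambda$ \emph{twisted at $p$} if there are vectors $c^*,y^0,y^1\in\R^2$ of norm $O(n)$ and a number $g^*$, all computable to $L$ bits in time polynomial in $n$ and $L$, such that
\begin{equation}\label{T1}
\min_yG_{c^*+h}(y)=g^*-\max\{h^Ty^0,h^Ty^1\}+O(\eps^2)\qquad\mbox{for }\|h\|_\infty\le8\eps
\end{equation}
and
\begin{equation}\label{T2}
\mu_1:=\ell_1(y^0-y^1)\in[n^{-6},1],\qquad \mu_2:=\ell_2(y^1-y^0)\in[n^{-6},1].
\end{equation}
So the link has two competing minimizers, and the two forms rank them in opposite ways. Let $\alpha(\Gamma)$ denote the independence number of a graph $\Gamma$.

\begin{theorem}\label{hard}
Let $\Lambda$ be twisted at $p$, and put $J=\eps\min\{\mu_1,\mu_2\}\ge n^{-16}$. For each spanning subgraph $\Gamma$ of $H$ there is a vector $c$, computable to any precision in polynomial time, such that $\|c\|_\infty=O(n)$ and
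\begin{equation}\label{value}
\min F_{Q(H,\Lambda),c}=|E(\Gamma)|\,g^*-J\alpha(\Gamma)+O(\nu n^{-18}).
\end{equation}
Consequently, if polynomial-time computable links $\Lambda_n$ are twisted at $p$ for all large $n$, then $p$ is hard for the family $A(K_n,\Lambda_n)$, where $K_n$ is the complete graph.
\end{theorem}
\begin{proof}
Set $c_e=c^*$ on the edges of $\Gamma$ and $c_e=0$ on the other edges of $H$. At the vertices set
\[
c_i=\tau(1)+J-\eps\sum_{j>i:\ ij\in E(\Gamma)}\ell_1(y^0)-\eps\sum_{j<i:\ ji\in E(\Gamma)}\ell_2(y^1).
\]
By Lemma \ref{boxes}, a global minimizer has $\|x\|_\infty=O(n)$. Its coordinate $t_i$ therefore minimizes $\psi_{1,z}$ for some $z=\tau(1)+O(n^2\eps)$. By Lemma \ref{scalar} we may restrict attention to $\|t\|_\infty\le2$.

Fix such a $t$ and minimize (\ref{design}) over the edge variables. On the edge $ij$ the linear coefficient is perturbed by
\[
h=\eps t_i(1,a_1)^T+\eps t_j(1,a_2)^T,\qquad \|h\|_\infty\le8\eps .
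\]
If $c_e=0$, Lemma \ref{boxes} applied to $G_0$ shows that $y_e=0$ is optimal, and the edge contributes $0$. By (\ref{T1}), an edge of $\Gamma$ contributes
\[
g^*-\eps t_i\ell_1(y^0)-\eps t_j\ell_2(y^1)+\eps\min\{\mu_1t_i,\mu_2t_j\}+O(\eps^2).
\]
The two linear terms cancel against the corrections in $c_i$ and $c_j$. With $\psi=\psi_{1,\tau(1)}$, the objective becomes
\[
|E(\Gamma)|\,g^*+\sum_i\psi(t_i)+R(t)+O(\nu n\eps^2),\qquad
R(t)=\eps\sum_{ij\in E(\Gamma)}\min\{\mu_1t_i,\mu_2t_j\}-J\sum_it_i .
\]

The function $\psi$ is nonnegative and vanishes exactly at $0$ and $1$. It exceeds $t^2$ for small $t\ne0$, has $\psi''(1)>0$, and grows quadratically. Hence $\psi(t)\ge\kappa\,\mathrm{dist}(t,\{0,1\})^2$ for some $\kappa>0$ depending only on $p$. The function $R$ is $O(n\eps)$-Lipschitz in each coordinate. Rounding $t$ to a nearest binary vector thus raises $\sum_i\psi(t_i)+R(t)$ by at most
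\[
\nu\max_{\delta\ge0}\big(O(n\eps)\delta-\kappa\delta^2\big)=O(\nu n^2\eps^2)=O(\nu n^{-18}).
\]
For binary $t$,
\[
R(t)=J\Big(\sum_{ij\in E(\Gamma)}t_it_j-\sum_it_i\Big).
\]
If both ends of an edge have value one, setting one of them to zero does not increase $R$. So the minimum over binary vectors is $-J\alpha(\Gamma)$, which proves (\ref{value}).

For the last statement, let $\Gamma$ be any graph on $n$ vertices, and take $H=K_n$ and $b=sAQ^{-1}c$. The error in (\ref{value}) is $O(n^{-17})=o(J)$. By (\ref{scale}), an estimate of $\min f_p$ within $2n^{-17}$ determines $\alpha(\Gamma)$ for fixed $\lambda$ and large $n$. The quantity $\sqrt{\min f_p}$ is at most $\|b\|$, which is polynomially bounded, and it is $1$-Lipschitz in $b$. Rounding the entries of $b$ to multiples of $n^{-C}$, for a large constant $C$, therefore changes $\min f_p$ by less than $n^{-17}$. Since computing $\alpha(\Gamma)$ is NP-hard \cite{GJ}, the exponent $p$ is hard.
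\end{proof}

\section{Links for prescribed exponents}

Our first link follows Example 2.1. For a rational $r\in[0,1)$ with denominator at most $n$, define $\Lambda_{n,r}$ by
\[
d=1+\frac1n,\qquad a_1=\frac{\lfloor n^4\rho_r(d)\rfloor-n}{n^4},\qquad a_2=\frac{\lfloor n^4\rho_r(d)\rfloor+n}{n^4}.
\]
It can be computed by integer arithmetic in time polynomial in $n$.

\begin{lemma}\label{link1}
For $n\ge n_0(p)$, the link $\Lambda_{n,r}$ is ordered at $p$ if $r\ne p$, and twisted at $p$ if $r=p$. The bound $n_0(p)$ does not depend on $r$.
\end{lemma}
\begin{proof}
Write $\rho_p=\rho_p(d)$ and $\rho_r=\rho_r(d)$. Both lie in $[2/3,1]$.

Suppose that $r\ne p$, and let $D$ be the denominator of $p$. The derivative of $d^{-1/(2-p)}$ in $p$ has absolute value $\rho_p\ln d/(2-p)^2\ge1/(16n)$. Therefore
\[
|\rho_p-\rho_r|\ge\frac{|p-r|}{16n}\ge\frac1{16Dn^2}.
\]
Let $y$ and $y'$ lie in two different states of an edge. By Lemma \ref{boxes}(1),
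\[
y-y'=(\sigma\rho_p,\sigma')+O(\gamma),
\]
where $(\sigma,\sigma')\in\{0,\pm1\}^2\setminus\{(0,0)\}$ depends only on the two states. Hence both $\ell_1(y-y')$ and $\ell_2(y-y')$ equal $\sigma\rho_p+\sigma'\rho_r+O(n^{-3})$. The main term has absolute value at least $1/(16Dn^2)$, so it determines both signs. Sorting the states by the value of $\ell_1$ at one point of each gives the required numbering.

Suppose now that $r=p$. For $c=(\tau(d),\tau(1))$ we have
\[
G_c(u,v)=\psi_{d,\tau(d)}(u)+\psi_{1,\tau(1)}(v)+\gamma uv .
\]
Apply Lemma \ref{boxes} to this function of two variables. Since $\|\bar c-c\|_\infty\le2T\gamma\le\omega$, both coordinates have two pieces, and the intervals contain $\rho_p$ and $1$ respectively. Three states have minimum $0$, attained at $(0,0)$, at $y^0=(\rho_p,0)$ and at $y^1=(0,1)$. On the fourth state $G_c\ge\gamma/2$.

By strong convexity, adding $h'$ to $c$ changes the minimum on a state with minimizer $y$ by $-h'^Ty+O(\|h'\|^2)$. Put $c^*=c+20\eps\,(1/\rho_p,1)$. For $\|h\|_\infty\le8\eps$, the minima of $G_{c^*+h}$ on the first three states are
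\[
0,\qquad -20\eps-h^Ty^0+O(\eps^2),\qquad -20\eps-h^Ty^1+O(\eps^2),
\]
and its minimum on the fourth is positive. This gives (\ref{T1}) with $g^*=-20\eps$. Finally, $\mu_1=\rho_p-a_1$ and $\mu_2=a_2-\rho_p$ are within $n^{-4}$ of $n^{-3}$, which gives (\ref{T2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Run an enumeration of $S$ for $n$ steps, and let $S_n$ consist of the numbers produced that have denominator at most $n$. Let $A_n$ be block diagonal with blocks $A(K_n,\Lambda_{n,r})$, $r\in S_n$. If $S_n$ is empty, take $A_n=(1)$. This is a design family with $\|A_n^TA_n-I\|\le2/n$, and (\ref{pp}) separates over the blocks.

If $p\in S$, then $p\in S_n$ for all large $n$. Set the response to zero outside the block of $p$, and apply Lemma \ref{link1} and Theorem \ref{hard} to that block.

If $p\notin S$ and $n\ge n_0(p)$, every block has an ordered link, and Theorem \ref{easy} applies. The finitely many smaller $n$ give semialgebraic problems of bounded degree in a bounded number of variables. These can be solved to $L$ bits in polynomial time \cite{Ren}.
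\end{proof}

The link $\Lambda_{n,r}$ uses a small difference between two column norms. To do without it, we use the slope of the thresholding rule in place of its jump. For a unit column with coefficient $t\ne0$, this slope is
\[
\chi(t)=\frac1{1+\phi''(t)}=\frac1{1-\frac p2|t|^{p-2}} .
\]
The function $\chi$ is Lipschitz and nonincreasing on $[0.9,\infty)$. It satisfies $\chi(1)=2/(2-p)$ and tends to $1$ at infinity. For rational $\xi\in[1,3]$ with polynomially bounded denominator, define $\Lambda'_{n,\xi}$ by
\[
d=1,\qquad a_1=\gamma(\xi-1/n),\qquad a_2=\gamma(\xi+1/n).
\]

\begin{lemma}\label{link2}
For $n\ge n_0(p)$, the link $\Lambda'_{n,\xi}$ is ordered at $p$ if $2/(2-p)\le\xi-2/n$, and twisted at $p$ if $2/(2-p)\ge\xi$.
\end{lemma}
\begin{proof}
Consider two points $y,y'$ whose $u$-coordinates lie in the same interval piece, and which are both stationary in $u$ for the same linear coefficient. Then $u+\phi'(u)+\gamma v$ takes the same value at both. By the mean value theorem, $u'-u=-\gamma\chi(\tilde u)(v'-v)$ for some $\tilde u$ in that piece. Thus
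\begin{equation}\label{slope}
\begin{aligned}
\ell_1(y'-y)&=\gamma\big(\xi-1/n-\chi(\tilde u)\big)(v'-v),\\
\ell_2(y'-y)&=\gamma\big(\xi+1/n-\chi(\tilde u)\big)(v'-v).
\end{aligned}
\end{equation}

Suppose that $2/(2-p)\le\xi-2/n$. Order the states lexicographically, first by the piece of $u$ and then by the piece of $v$, each from left to right. If the piece of $u$ moves right, both forms increase by $1+O(\gamma)$. If the piece of $u$ stays $\{0\}$ and that of $v$ moves right, both increase because $a_1,a_2>0$. In the remaining case (\ref{slope}) applies with $v'>v$. Lemma \ref{boxes}(1) gives $\chi(\tilde u)\le2/(2-p)+O(\gamma)<\xi-1/n$, so both forms increase again. The link is ordered.

Suppose that $2/(2-p)\ge\xi$. We have $\chi(1+n^{-2})\ge\xi-O(n^{-2})$ and $\chi(4n)\le1+1/(4n)$. Bisection therefore finds a rational $\bar u\in[1+n^{-2},4n]$ with $|\chi(\bar u)-\xi|\le1/(2n)$. Write $\tau=\tau(1)$ and take
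\[
c=(c_u,c_v)=(\bar u+\phi'(\bar u),\ \tau+\gamma\bar u),
\]
so that
\begin{equation}\label{Gc}
G_c(u,v)=\psi_{1,c_u}(u)+\psi_{1,\tau}(v)+\gamma(u-\bar u)v .
\end{equation}
In the notation of Lemma \ref{boxes}, $(1-\gamma^2)\bar c_v=\tau-\gamma\phi'(\bar u)$ and $\bar c_u=c_u-\gamma\bar c_v$. Hence $|\bar c_v-\tau|\le\omega$ and $|\bar c_u-c_u|\le\omega$. Also $c_u\ge\tau+n^{-2}/3$ by (\ref{curv}). It follows that $u$ has only its interval piece, which contains $\bar u$, while $v$ has two pieces, one of which contains $1$.

The state with $v=0$ has minimizer $y^0=(\bar u,0)$. The last term of (\ref{Gc}) is $O(\gamma^2)$ on both states, so their minima differ by $O(\gamma^2)$. Varying $c_v$ leaves the first minimum unchanged and changes the second at rate $-1+O(\gamma)$. A shift of $c_v$ by $O(\gamma^2)$, computable by bisection, makes them equal. Let $c^*$ be the shifted vector, $g^*$ the common minimum, and $y^1=(u^1,v^1)$ the minimizer on the second state.

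Lemma \ref{boxes}(2) and (4) now give (\ref{T1}). We have $v^1=1+O(\gamma)$, and in (\ref{slope}) we have $|\chi(\tilde u)-\xi|\le1/(2n)+O(\gamma)$. Thus $\mu_1$ and $\mu_2$ lie in $[\gamma/(3n),2\gamma/n]$, which gives (\ref{T2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{unit}]
Take $A_n=A(K_n,\Lambda'_{n,\xi})$, which has unit columns. For the interval $(r,1)$ use $\xi=2/(2-r)+2/n$, and for $[r,1)$ use $\xi=2/(2-r)$. For fixed $p$ and large $n$, Lemma \ref{link2} shows that the link is twisted if $p\in S$ and ordered otherwise. Apply Theorems \ref{easy} and \ref{hard}, treating small $n$ as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{apx}]
Maximum independent set is APX-hard on graphs of maximum degree three \cite{AK}, and such graphs have $\alpha(H)\ge\nu/4$. So there is $\theta>0$ for which estimating $\alpha(H)$ within $\theta\nu$ is NP-hard on these graphs.

Fix $n\ge4$ at least as large as all denominators in $S$, and large enough for Lemma \ref{link1} and Theorems \ref{easy} and \ref{hard} to apply at every exponent in $S\cup S'$. Enlarge it so that the error in (\ref{value}) is at most $\theta J\nu/3$ for each $p\in S$. This is possible because $J\ge n^{-16}$. Let $A_H$ be block diagonal with blocks $A(H,\Lambda_{n,r})$, $r\in S$. Since $n$ is fixed and the degrees are bounded, $A_H$ has the stated sparsity and its entries come from a fixed finite set. Part (1) follows from Lemma \ref{link1} and Theorem \ref{easy}.

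For (2), use Theorem \ref{hard} with $\Gamma=H$ in the block of $p$, and a zero response elsewhere. Then
\[
\min f_p\le\|b\|^2=s^2c^TQ^{-1}c\le Cs^2\nu
\]
for a constant $C$ independent of $H$. By (\ref{scale}), approximating $\min f_p$ within the factor $1+\theta J/(2C)$ gives $\min F_{Q,c}$ within $\theta J\nu/4$. Rounding $b$ to $O(\log\nu)$ bits per entry adds an error $o(\nu)$. By (\ref{value}), we obtain $\alpha(H)$ within $\theta\nu$ for all large $\nu$.
\end{proof}

\noindent{\bf Remark 1}\, Take $S=\{p\}$ in Theorem \ref{main}. Unless P$=$NP, the $L_2$-$L_p$ problem has no polynomial-time reduction to high-accuracy $L_2$-$L_{p'}$ minimization that keeps the design, for any other rational $p'\in[0,1)$. This holds even if the reduction may query many responses and many values of $\lambda$. So the worst-case equivalence of the exponents found in \cite{CGWY} cannot be strengthened to a design-by-design statement, in either direction.

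\medskip
\noindent{\bf Remark 2}\, The column norms in Theorem \ref{main} tend to one but are not all equal. We do not know which hard sets, beyond those of Theorem \ref{unit}, can occur for exactly standardized designs.

\end{document}
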